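\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\def\tto{\rightrightarrows}
\def\ra{\rangle}
\def\la{\langle}
\def\epsilon{\varepsilon}
\def\h{\hfill\square}
\def\R{\mathbb R}
\def\A{\mathcal A}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\T{\mathcal T}
\def\ox{\bar{x}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\fcl}{fcl}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
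\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Fenchel Conjugate of Infinite Compositions of\\ Convex Set-Valued Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} In this paper, we extend the Fenchel conjugate chain rule from two convex set-valued mappings to an infinite sequence of them. The mappings act between finite-dimensional spaces whose dimensions have a finite lower limit $d$. No boundedness, discounting, or transversality condition is imposed. If some orbit meets the relative interior of every nonpolyhedral graph, then the conjugate of the infinite composition is obtained from the finite chain rules by one closure operation, which perturbs only finitely many periods. For closed mappings no qualification condition is needed: $d+1$ such operations detect whether an orbit exists and, if it does, give the conjugate. For mappings that need not be closed, the transfinite backward iteration reaches the set of initial points of orbits by step $\omega(d+1)$. Both bounds are sharp for every $d\geq 1$, and no bounds of this kind hold when the dimensions tend to infinity. As an application, value iteration for a deterministic convex problem with nonnegative costs and states in $\R^d$ reaches the optimal value after at most $d+1$ passages to the limit.}

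\section{Introduction}

Much of duality theory in convex optimization rests on calculus rules for the Fenchel conjugate; see~\cite{r}. N.~M.~Nam, G.~Sandine, N.~N.~Thieu, and N.~D.~Yen~\cite{nsty} carried these rules over to set-valued mappings by defining the conjugate $F^*$ as the support function of the graph of $F$. In finite dimensions, their chain rule
\begin{equation}\label{two}
(G\circ F)^*(u,w)=\inf_v\big\{F^*(u,v)+G^*(-v,w)\big\}
\end{equation}
holds for convex mappings with $\ri(\rge F)\cap\ri(\dom G)\neq\emptyset$. A relative interior may be omitted when the corresponding mapping is polyhedral~\cite[Theorem~4.6]{nsty}.

Compositions of convex mappings arise above all in dynamic models $x_{n+1}\in F_n(x_n)$, where the horizon is often infinite. Rule~\eqref{two} can be iterated any finite number of times, but its limit can be wrong even for polyhedral mappings (Example~\ref{ex1}). This difficulty has a long history. Duality and approximation theorems for infinite-horizon linear programs use additional conditions on the tail of the problem~\cite{grinold,rsb}. Convergence of the backward iteration for invariant sets is guaranteed by compactness assumptions~\cite{bertsekas}. In dynamic programming with nonnegative costs, value iteration may converge to the wrong function~\cite{strauch} and has to be continued transfinitely~\cite{ms}. Convexity by itself does not shorten such processes. Indeed, O.~M.~Nikod\'ym~\cite{nikodym} and V.~Klee~\cite{klee} showed that repeatedly adding endpoints of segments to a convex set in a space of countable dimension can take an arbitrarily large countable number of steps.

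In the present paper, we show that the length of these processes is controlled by the dimension of the state. Let $F_n\colon\R^{d_n}\tto\R^{d_{n+1}}$ be proper convex mappings with $d=\liminf d_n<\infty$. Let $F_\infty$ be the mapping whose graph consists of all orbits, and let $\psi$ be the function obtained by iterating the right-hand side of~\eqref{two}. We write $\fcl$ for the lower semicontinuous hull taken with perturbations confined to finitely many periods. Our main results are the following.
\begin{enumerate}
\item If some orbit meets the relative interior of every nonpolyhedral graph, then $F_\infty^*=\fcl\psi$ (Theorem~\ref{T1}).
\item If the mappings are closed and an orbit exists, then $F_\infty^*=\fcl^{d+1}\psi$. For closed mappings, an orbit exists exactly when $\fcl^{d+1}\psi(0)=0$ (Theorem~\ref{T2}).
\item Without closedness, the backward iteration reaches $\dom F_\infty$ by step $\omega(d+1)$. For polyhedral mappings it does so by step $\omega2$ (Theorem~\ref{T3}).
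\end{enumerate}
For $d\geq1$, none of these bounds can be lowered. If $d_n\to\infty$, then no countable bound holds in (c), even for polyhedral mappings.

The main new step is Lemma~\ref{key}. Together with a count of dimensions, it shows that under the qualification condition in (a), passing to the infinite horizon commutes with projection, up to closure, at all but at most $d$ periods. Its proof uses the Lipschitz property of polyhedral mappings~\cite{hoffman,ww}. Orbits are then built by the classical Mittag-Leffler lifting argument. To remove the qualification condition, we adapt the facial reduction of J.~M.~Borwein and H.~Wolkowicz~\cite{bw}. Although there are infinitely many constraints, each round lowers the dimension of the state at {\em all} late periods at once.

The existence of orbits is also studied in program verification as loop termination; see~\cite{survey,glow}. For one rational polyhedral mapping with a free initial state, it has recently been shown to be decidable~\cite{dec1,dec2}. Our results concern time-dependent convex mappings and are not algorithmic. The part closest to those works is Theorem~\ref{T3}(c).

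The paper is organized as follows. Section~2 collects the tools from convex analysis. Section~3 defines infinite compositions and gives their basic properties. The chain rule is proved under qualification conditions in Sect.~4 and without them in Sect.~5, where we also establish sharpness. In Sect.~6, we derive formulas for coderivatives and optimal values. Section~7 contains concluding remarks.

\section{Basic Definitions and Preliminaries}

We follow the terminology of~\cite{nsty,r}. A set-valued mapping $F\colon X\tto Y$ is {\em proper}, {\em convex}, {\em closed}, or {\em polyhedral} if its graph is nonempty, convex, closed, or a convex polyhedron, respectively. Its {\em Fenchel conjugate} is
\[
F^*(u,v)=\sigma_{\gph F}(u,v)=\sup\big\{\la u,x\ra+\la v,y\ra\;\big|\;y\in F(x)\big\}.
\]
We put $F^{-1}(\Omega)=\{x\mid F(x)\cap\Omega\neq\emptyset\}$ and $\dim\emptyset=-1$. For a function $g$ on a finite-dimensional space, $\overline g$ is the function whose epigraph is the closure of $\epi g$.

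In the rest of this section, all spaces are finite-dimensional. For a convex set $\Omega$ and a linear mapping $A$, we have $\ri\overline\Omega=\ri\Omega$ and $\ri A(\Omega)=A(\ri\Omega)$. For convex sets $\Omega_1\subset\overline{\Omega_2}$, we have
\begin{equation}\label{ri}
\Omega_1\cap\ri\Omega_2\neq\emptyset\ \Longrightarrow\ \ri\Omega_1\subset\ri\Omega_2;
\end{equation}
see~\cite[Section~6]{r}. The hypothesis of~\eqref{ri} holds if $\dim\Omega_1=\dim\Omega_2\geq0$.

Given a set $\Omega\subset X$, denote by $\Omega^+$ the closed convex cone of affine functions on $X$ that are nonnegative on $\Omega$. If we identify the function $t-\la c,\cdot\ra$ with the pair $(c,t)$, then $\Omega^+=\epi\sigma_\Omega$. This cone is polyhedral when $\Omega$ is. We will use three known facts, beginning with the asymptotic Farkas lemma.

\begin{lemma}\label{farkas}
Let $K$ be a convex cone of affine functions on $X$ with $1\in K$, and let $S=\{x\mid a(x)\geq0\text{ for all }a\in K\}$. Then $S=\emptyset$ if and only if $-1\in\overline K$. If $S\neq\emptyset$, then $S^+=\overline K$.
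\end{lemma}
\noindent{\bf Proof.} Clearly, $\overline K\subset S^+$. If $a\notin\overline K$, then some linear functional $b\mapsto\tau b(0)+\la\nabla b,z\ra$ is nonnegative on $K$ and negative at $a$. Here $\tau\geq0$ because $1\in K$. If $\tau>0$, which is the case when $a=-1$, then $z/\tau\in S$ and $a(z/\tau)<0$. If $\tau=0$ and $x\in S$, then $x+tz\in S$ and $a(x+tz)<0$ for large $t$. $\h$

\medskip
The next lemma is the support function intersection rule; see~\cite[Theorem~20.1]{r}, or~\cite[Theorem~4.2]{nsty} for two sets.

\begin{lemma}\label{finite}
Suppose that convex sets $\Omega_1,\ldots,\Omega_k$ have a common point which lies in the relative interior of each nonpolyhedral one. Then $(\Omega_1\cap\cdots\cap\Omega_k)^+=\Omega_1^++\cdots+\Omega_k^+$.
\end{lemma}

The last fact is a form of Hoffman's error bound~\cite{hoffman,ww}.

\begin{lemma}\label{hoff}
Let $\Phi$ be a polyhedral mapping. Then $\dom\Phi$ is closed, and there is $\ell\geq0$ such that for any $w,w'\in\dom\Phi$ and $q'\in\Phi(w')$, some $q\in\Phi(w)$ satisfies $\|q-q'\|\leq\ell\|w-w'\|$.
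\end{lemma}

\section{Infinite Compositions: Definition and Basic Properties}

In this section, we define the infinite composition and describe its dual objects by cones of affine functions.

Let $X_n=\R^{d_n}$ for $n\geq0$, and put $Z_n=X_0\times\cdots\times X_n$ and $Z=\prod_{n\geq0}X_n$. With the product topology, the dual $Z^*$ consists of the finitely supported sequences, so we write $Z^*=\bigcup_nZ_n$. For a finite or infinite sequence $x$, let $\pi_n(x)=(x_0,\ldots,x_n)$ and $\rho_n(x)=x_n$.

\begin{definition}
A {\em convex chain} is a sequence $\F=(F_n)_{n\geq0}$ of proper convex mappings $F_n\colon X_n\tto X_{n+1}$. Its {\em width} is $d=\liminf d_n$. A {\em path} of length $n$ is an element of
\[
P_n=\big\{x\in Z_n\;\big|\;x_{k+1}\in F_k(x_k)\text{ for all }k<n\big\}.
\]
An {\em orbit} is a sequence $x\in Z$ with $x_{k+1}\in F_k(x_k)$ for all $k$. The {\em infinite composition} of $\F$ is the mapping $F_\infty\colon X_0\tto\prod_{n\geq1}X_n$ whose graph is the set of orbits.
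\end{definition}

The chain rule~\eqref{two} suggests comparing $F_\infty^*$ with the function
\[
\psi(c)=\inf\Big\{\sum_{n\geq0}F_n^*(c_n-v_n,v_{n+1})\;\Big|\;v\in Z^*,\ v_0=0\Big\},\quad c\in Z^*.
\]
Each sum has only finitely many nonzero terms. We write $\psi_m$ for the restriction of $\psi$ to $Z_m$.

\begin{definition}
The {\em finite-horizon closure} of a function $g\colon Z^*\to[-\infty,\infty]$ is
\[
(\fcl g)(c)=\inf\big\{\overline{g|_{Z_m}}(c)\;\big|\;m\geq0,\ c\in Z_m\big\}.
\]
We denote by $\fcl^j$ the $j$-fold iterate of this operation.
\end{definition}

Let $\A_n$ be the space of affine functions of $x_0,\ldots,x_n$, so that $\A_0\subset\A_1\subset\cdots$. Regard $C_n=(\gph F_n)^+$, the epigraph of $F_n^*$, as a cone of affine functions of $(x_n,x_{n+1})$. With all sums finite, put
\[
R=\sum_{k\geq0}C_k,\qquad R_n=R\cap\A_n,\qquad Q_n=\Big\{q\in\sum_{k\geq n}C_k\;\Big|\;q\text{ depends only on }x_n\Big\}.
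\]
Thus $Q_n$ consists of the inequalities on $x_n$ that can be derived from finitely many later constraints. Next, define increasing convex cones $R^j$ and closed convex sets $S_n^j$ by
\[
R^0=R,\qquad R^{j+1}=\bigcup_n\overline{R^j\cap\A_n},\qquad S_n^j=\big\{x\in Z_n\;\big|\;a(x)\geq0\text{ for all }a\in R^j\cap\A_n\big\}.
\]
We write $S_n=S_n^0$. Note that $\pi_n(S^j_{n+1})\subset S^j_n$, and that each $x\in S_n$ satisfies $(x_k,x_{k+1})\in\overline{\gph F_k}$ for $k<n$. For another chain $\G$, we write $R(\G)$, $S_n(\G)$, and so on.

\begin{proposition}\label{basic}
For any convex chain and any $j,n\geq0$, the following assertions hold.
\begin{enumerate}
\item $R_n=C_0+\cdots+C_{n-1}+Q_n$.
\item $\fcl^j\psi(c)=\inf\{t\mid t-\la c,\cdot\ra\in R^j\}$ for all $c\in Z^*$.
\item Every element of $R^j$ is nonnegative on all orbits. Hence $F_\infty^*\leq\fcl^j\psi$.
\item We have $\fcl^{j+1}\psi(c)\geq\lim_{M}\sigma_{S_M^j}(c)$ for all $c\in Z^*$, and
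\[
\bigcap_{M\geq n}\pi_n(P_M)\subset S_n,\qquad\bigcap_{M\geq n}\pi_n(S_M^j)\subset S_n^{j+1}.
\]
\end{enumerate}
\end{proposition}
\noindent{\bf Proof.} (a) Write $u\in R_n$ as $a+q$ with $a\in\sum_{k<n}C_k$ and $q\in\sum_{k\geq n}C_k$. Then $q=u-a$ lies in $\A_n$ and does not depend on $x_0,\ldots,x_{n-1}$, so $q\in Q_n$. The reverse inclusion is obvious.

(b) The elements of $R$ are the finite sums $\sum_k\big(t_k-\la u_k,x_k\ra-\la v_{k+1},x_{k+1}\ra\big)$ with $F_k^*(u_k,v_{k+1})\leq t_k$. Such a sum has linear part $-c$ exactly when $u_k=c_k-v_k$ for all $k$, where $v_0=0$. This proves the case $j=0$. If the formula holds for $j$, then $R^j\cap\A_m$ has the same closure as the epigraph of $(\fcl^j\psi)|_{Z_m}$, because $1\in R^j$. This gives the formula for $j+1$.

(c) The assertion holds for $R$ and is preserved by taking closures in $\A_n$.

(d) Each element of $R$ is nonnegative on $P_M$ for all large $M$. Each element of $R^{j+1}$ is nonnegative on $S_M^j$ for all large $M$. The three assertions follow. $\h$

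\medskip
The example below shows that a closure is needed even in the polyhedral case.

\begin{example}\label{ex1}{\rm
Let $X_0=\R$ and $X_n=\R^2$ for $n\geq1$. Put $F_0(s)=\{s\}\times[0,\infty)$. For $n\geq1$, put $F_n(s,t)=\{(s,t)\}$ if $ns\leq t$, and $F_n(s,t)=\emptyset$ otherwise. Paths of every length start from every $s$, whereas orbits start only from $s\leq0$. For $c=(1,0,0,\ldots)$, we obtain $F_\infty^*(c)=0$ and $\psi(c)=\overline{\psi_0}(c)=\infty$. Adding the term $-\epsilon t$ at period $1$ to the objective lowers the value of $\psi$ to $0$ for every $\epsilon>0$.}
\end{example}

\section{Infinite Compositions: Chain Rule under Qualification Conditions}

This section shows that one closure suffices under the natural counterpart of the qualification conditions for~\eqref{two}. For later use, we state the condition in a form that does not presuppose an orbit.

\begin{definition}\label{qual}
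A convex chain is {\em qualified} if, for every $n$, the set $S_n$ contains a point $\ox$ such that $(\ox_k,\ox_{k+1})\in\ri(\gph F_k)$ whenever $k<n$ and $F_k$ is not polyhedral.
\end{definition}

For $m\leq n$, consider the convex cone
\[
Q_{m,n}=\big\{q\in Q_n\;\big|\;q+r\in\A_m\text{ for some }r\in R\big\}.
\]
It contains the constant $1$ and increases with $m$. We call the index $m$ {\em regular} if $Q_{m,n}=Q_{m+1,n}$ for some $n>m$. Let us first count the indices that are not regular.

\begin{lemma}\label{count}
In a convex chain of finite width $d$, at most $d$ indices fail to be regular. If $X_n$ and $\dom F_n^*$ do not depend on $n$, then all indices are regular.
\end{lemma}
\noindent{\bf Proof.} We have $Q_{m,n}=Q_n\cap\spn Q_{m,n}$. Indeed, let $q=q_1-q_2\in Q_n$ with $q_1,q_2\in Q_{m,n}$, and choose $r\in R$ with $q_1+r\in\A_m$. Then $q+(q_2+r)\in\A_m$, so $q\in Q_{m,n}$. Consequently, $Q_{m,n}\neq Q_{m+1,n}$ implies that $\dim Q_{m,n}<\dim Q_{m+1,n}$.

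These dimensions lie between $1$ and $d_n+1$. If $d+1$ indices were not regular, we would get a contradiction by taking $n$ larger than all of them with $d_n=d$.

For the second assertion, the element $r$ in the definition of $Q_{m,n}$ may be taken in $\sum_{k\geq m}C_k$, since $C_k\subset\A_m$ for $k<m$. The linear parts of the elements of $C_k$ form the set $-\dom F_k^*$. Hence the set $\{\nabla q\mid q\in Q_{m,n}\}\subset X_n$ depends only on $n-m$. So does $\dim Q_{m,n}$, which exceeds the dimension of that set by one. This dimension is a nonincreasing function of $n-m$ and is therefore eventually constant. Thus $Q_{m,n}=Q_{m+1,n}$ for all large $n$. $\h$

\medskip
The following lemma plays the central role in the paper.

\begin{lemma}\label{key}
Suppose that a convex chain is qualified, or that all its mappings are polyhedral. If $m$ is regular, then
\[
\overline{R_{m+1}}\cap\A_m=\overline{R_m}\quad\text{and}\quad S_m=\overline{\pi_m(S_{m+1})}.
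\]
\end{lemma}
\noindent{\bf Proof.} Choose $n>m$ with $Q:=Q_{m,n}=Q_{m+1,n}$, and let $W=\spn Q$. Take $u\in\A_m$ and $u^i\in R_{m+1}$ with $u^i\to u$. We must show that $u\in\overline{R_m}$. By Proposition~\ref{basic}(a),
\[
u^i=\sum_{k<n}a_k^i+q^i,\quad a_k^i\in C_k,\quad q^i\in Q_n.
\]
Since $u^i\in\A_{m+1}$, we have $q^i\in Q_{m+1,n}=Q$.

Let $I$ be the set of $k<n$ for which $F_k$ is not polyhedral. If $I\neq\emptyset$, take $\ox\in S_n$ as in Definition~\ref{qual}. All the summands above are nonnegative at $\ox$, so $0\leq a_k^i(\ox)\leq u^i(\ox)$. For $k\in I$, the graph of $F_k$ contains a ball of $\aff(\gph F_k)$ centered at $(\ox_k,\ox_{k+1})$. On this ball, $a_k^i$ takes values in $[0,2a_k^i(\ox)]$. Let $b_k^i$ be the composition of $a_k^i$ with the orthogonal projection onto $\aff(\gph F_k)$. Then $(b_k^i)_i$ is a bounded sequence in $C_k$, and we may assume that $b_k^i\to b_k\in C_k$. Moreover, $a_k^i-b_k^i$ belongs to the subspace $L_k=C_k\cap(-C_k)$.

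Consider the polyhedral cone $K$ and the polyhedral mapping $\Phi\colon\A_n\tto W$ given by
\[
K=\sum_{k\in I}L_k+\sum_{k<n,\ k\notin I}C_k\subset R,\qquad\Phi(w)=\{q\in W\mid w-q\in K\}.
\]
The functions $w^i=u^i-\sum_{k\in I}b_k^i$ converge to $w=u-\sum_{k\in I}b_k$, and $q^i\in\Phi(w^i)$. By Lemma~\ref{hoff}, there are $\tilde q^i\in\Phi(w)$ with $\|\tilde q^i-q^i\|\to0$.

Fix $\hat q\in\ri Q$. Since $Q=Q_{m,n}$, there is $\hat r\in R$ with $\hat u:=\hat q+\hat r\in\A_m$. Let $\epsilon>0$. For large $i$, we have $\epsilon\hat q+\tilde q^i-q^i\in Q$, and hence $\tilde q^i+\epsilon\hat q\in Q$. Therefore,
\[
u+\epsilon\hat u=\sum_{k\in I}b_k+(w-\tilde q^i)+(\tilde q^i+\epsilon\hat q)+\epsilon\hat r\in R\cap\A_m=R_m.
\]
Letting $\epsilon\downarrow0$ gives $u\in\overline{R_m}$. This proves the first equality, whose reverse inclusion is obvious.

Now apply Lemma~\ref{farkas}. If $S_{m+1}=\emptyset$, then $-1\in\overline{R_m}$, so $S_m=\emptyset$. Otherwise,
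\[
\big(\pi_m(S_{m+1})\big)^+=\overline{R_{m+1}}\cap\A_m=\overline{R_m}=S_m^+,
\]
and the second equality follows by convex separation. $\h$

\medskip
We are ready to prove the first main result.

\begin{theorem}\label{T1}
Let $\F$ be a convex chain of finite width. Suppose that one of the following conditions is satisfied:
\begin{enumerate}
\item There is an orbit $\ox$ with $(\ox_n,\ox_{n+1})\in\ri(\gph F_n)$ for every nonpolyhedral $F_n$.
\item More generally, $\F$ is qualified.
\end{enumerate}
Then an orbit exists, and there is $N$ such that for every $m\geq N$ we have
\begin{equation}\label{dense}
S_m=\overline{\pi_m(\gph F_\infty)},\qquad\overline{R_m}=\big(\pi_m(\gph F_\infty)\big)^+,
\end{equation}
and
\begin{equation}\label{chain}
F_\infty^*(c)=\overline{\psi_m}(c)=\lim_{\epsilon\downarrow0}\psi(c+\epsilon h)\quad\text{for all }c\in Z_m,\ h\in\ri(\dom\psi_m).
\end{equation}
In particular, $F_\infty^*=\fcl\psi$. Furthermore, $\psi(c)=\lim_n\sigma_{P_n}(c)$ for all $c\in Z^*$. If $X_n$ and $\dom F_n^*$ do not depend on $n$, then one can take $N=0$.
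\end{theorem}
\noindent{\bf Proof.} By Proposition~\ref{basic}(c), we have $\pi_m(\gph F_\infty)\subset S_m$ for all $m$. Thus (a) implies (b). By Lemma~\ref{count}, there is $N$ such that all $m\geq N$ are regular, and $N=0$ will do under the last assumption of the theorem. Lemma~\ref{key} gives
\[
\ri S_m=\pi_m(\ri S_{m+1})\neq\emptyset\quad\text{for all }m\geq N.
\]
Hence any point of $\ri S_m$ with $m\geq N$ extends to a sequence $x\in Z$ such that $\pi_n(x)\in\ri S_n$ for all $n\geq m$.

We claim that $x$ is an orbit. Given $k$, take $n>\max\{k,m\}$, and let $\Omega$ be the projection of $S_n$ to $X_k\times X_{k+1}$. Then $(x_k,x_{k+1})\in\ri\Omega$ and $\Omega\subset\overline{\gph F_k}$. If $F_k$ is polyhedral, its graph is closed. Otherwise, $\Omega$ meets $\ri(\gph F_k)$ by (b), and~\eqref{ri} applies. In both cases, $x_{k+1}\in F_k(x_k)$.

This proves the first equality in~\eqref{dense}, and the second follows from Lemma~\ref{farkas}. By Proposition~\ref{basic}(b), the second equality says that $F_\infty^*=\overline{\psi_m}$ on $Z_m$. The function $\psi_m$ is convex and positively homogeneous. It is proper because $\psi\geq F_\infty^*$ and $\psi(0)\leq0$. Thus~\eqref{chain} follows from~\cite[Theorem~7.5]{r}. Finally, Lemma~\ref{finite} gives
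\begin{equation}\label{finitechain}
P_n^+=C_0+\cdots+C_{n-1}\quad\text{for all }n\geq1,
\end{equation}
so $\psi(c)=\lim_n\sigma_{P_n}(c)$ by Proposition~\ref{basic}(b). $\h$

\section{Infinite Compositions: Chain Rule without Qualification Conditions}

In this section, we reduce an arbitrary chain of finite width to a qualified one and count the rounds of the reduction.

A {\em tower} in a convex chain $\F$ is a sequence $\T=(T_n)$ of nonempty convex sets $T_n\subset P_n$ with $\pi_n(T_{n+1})\subset T_n$. For each $k$, the affine hulls of the sets $\{(x_k,x_{k+1})\mid x\in T_M\}$ decrease as $M$ grows. So they are eventually equal to an affine set $H_k$. The {\em reduced chain} $\G=(G_k)$ of $\T$ is defined by
\[
\gph G_k=(\gph F_k)\cap H_k.
\]
By construction,
\begin{equation}\label{valid}
\text{each element of }R(\G)\text{ is nonnegative on }T_M\text{ for all large }M.
\end{equation}
We also put
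\[
e_n(\T)=\lim_{M\to\infty}\dim\rho_n(T_M)\leq\dim\rho_n(T_n)\leq d_n.
\]
For $n\geq1$, this number is the dimension of the projection of $H_{n-1}$ to $X_n$.

The next lemma shows that a failure of qualification is visible at every late period.

\begin{lemma}\label{reduce}
Let $\G$ be the reduced chain of a tower $\T$. If $\G$ is not qualified, then for all large $n$ we have
\[
e_n(\T)\geq1\quad\text{and}\quad\dim\rho_n\big(S_n(\G)\big)<e_n(\T).
\]
\end{lemma}
\noindent{\bf Proof.} For $n\geq1$, let
\[
B_n=\big\{x\in Z_n\;\big|\;(x_k,x_{k+1})\in\ri(\gph G_k)\text{ for all }k<n\big\}.
\]
For large $M$ and each $k<n$, the projection of $T_M$ to $X_k\times X_{k+1}$ is a subset of $\gph G_k$ with the same affine hull $H_k$. Hence $\pi_n(\ri T_M)\subset B_n$, and so $B_n\neq\emptyset$. The open segment between a point of $S_n(\G)$ and a point of $B_n$ lies in $B_n$. Thus $S_n(\G)\subset\overline{B_n}$.

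Suppose that the conclusion fails at $n$. We claim that $B_n\cap S_n(\G)\neq\emptyset$. By Proposition~\ref{basic}(a), it suffices to find a point of $\rho_n(B_n)$ at which all elements of $Q_n(\G)$ are nonnegative.

If $e_n(\T)=0$, then $\rho_n(B_n)$ is a singleton, which equals $\rho_n(T_M)$ for all large $M$. This point has the required property by~\eqref{valid}. Otherwise,
\[
\dim\rho_n\big(S_n(\G)\big)\geq e_n(\T)\geq\dim\rho_n(B_n)\quad\text{and}\quad\rho_n\big(S_n(\G)\big)\subset\overline{\rho_n(B_n)}.
\]
Then $\rho_n(S_n(\G))$ meets $\rho_n(B_n)$, and any common point has the required property.

If the conclusion failed for infinitely many $n$, then by truncation $B_n\cap S_n(\G)$ would be nonempty for all $n\geq1$. So $\G$ would be qualified. $\h$

\medskip
We now establish the chain rule for closed mappings.

\begin{theorem}\label{T2}
Let $\F$ be a convex chain of finite width $d$ whose mappings are closed. Then an orbit exists if and only if $\fcl^{d+1}\psi(0)=0$. In that case,
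\[
F_\infty^*(c)=\fcl^{d+1}\psi(c)\quad\text{for all }c\in Z^*.
\]
\end{theorem}
\noindent{\bf Proof.} By Proposition~\ref{basic}, the condition $\fcl^{d+1}\psi(0)=0$ means that $-1\notin R^{d+1}$, and it holds if an orbit exists. Assume that $-1\notin R^{d+1}$. It suffices to show that an orbit exists and that $R^{d+1}$ contains every $a\in\bigcup_n\A_n$ which is nonnegative on all orbits.

For $j\leq d$, the sets $S_n^j$ are nonempty by Lemma~\ref{farkas}. They lie in $P_n$ because the graphs are closed. So they form a tower $\T^j$; let $\G^j$ be its reduced chain. The tower contains the truncations of all orbits, and thus $\G^j$ and $\F$ have the same orbits. By~\eqref{valid} and Lemma~\ref{farkas},
\begin{equation}\label{incl}
R(\G^j)\subset R^{j+1},\quad\text{and hence}\quad S_n^{j+1}\subset S_n(\G^j).
\end{equation}

Suppose first that $\G^j$ is qualified for some $j<d$. By Theorem~\ref{T1}, an orbit exists and, for large $m$,
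\[
a\in\overline{R_m(\G^j)}\subset R^{j+2}\subset R^{d+1}.
\]

In the remaining case, Lemma~\ref{reduce} and~\eqref{incl} give $e_n(\T^{j+1})<e_n(\T^j)$ for all $j<d$ and all large $n$. Hence $e_n(\T^d)\leq d_n-d$ for large $n$, and so $e_n(\T^d)=0$ for infinitely many $n$. By Lemma~\ref{reduce}, the chain $\G^d$ is qualified. By Theorem~\ref{T1}, it has an orbit $\ox$.

Choose $n\geq1$ with $a\in\A_n$ and $e_n(\T^d)=0$. Every path of $\G^d$ of length $n$ ends at $\ox_n$, so it can be continued along $\ox$ to an orbit. Applying~\eqref{finitechain} to $\G^d$, we obtain
\[
a\in P_n(\G^d)^+\subset R(\G^d)\subset R^{d+1},
\]
which completes the proof. $\h$

\medskip
The same reduction gives a primal result that needs no closedness. Define the {\em backward iteration} over the ordinals by
\[
D_n^0=X_n,\qquad D_n^{\alpha+1}=F_n^{-1}(D_{n+1}^\alpha),\qquad D_n^\lambda=\bigcap_{\alpha<\lambda}D_n^\alpha\quad\text{for limit }\lambda.
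\]
These sets are convex and decrease with $\alpha$, and $\dom F_\infty\subset D_0^\alpha$ for all $\alpha$. The set $D_0^\omega$ consists of the initial points of arbitrarily long paths. Stage $\omega j$ is reached after $j$ passages to the limit.

\begin{theorem}\label{T3}
Let $\F$ be a convex chain of finite width $d$.
\begin{enumerate}
\item We always have $\dom F_\infty=D_0^{\omega(d+1)}$.
\item If all $F_n$ are polyhedral, then $\dom F_\infty=D_0^{\omega2}$.
\item If $\gph F_n=\{(x,y)\in\R^d\times\R^d\mid Ax+By\leq b_n\}$ with fixed matrices $A$ and $B$, then $\dom F_\infty=D_0^\omega$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} (a) Let $l\geq0$ be an integer, and let $z\in D_0^{\omega(l+1)}$. For $j\leq l$, define
\begin{equation}\label{towers}
T_n^j=\big\{x\in P_n\;\big|\;x_0=z,\ x_n\in D_n^{\omega j}\big\}.
\end{equation}
This set is nonempty because $z\in D_0^{\omega j+n}$. Since $D_n^{\omega j+1}\subset D_n^{\omega j}$, the sequence $\T^j=(T_n^j)$ is a tower. Let $\G^j$ be its reduced chain. For $j<l$ and $M\geq n$, we have $T_n^{j+1}\subset\pi_n(T_M^j)$. Hence $T_n^{j+1}\subset S_n(\G^j)$ by~\eqref{valid}.

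Suppose that $z\notin\dom F_\infty$. Any orbit of $\G^j$ would be an orbit of $\F$ starting at $z$. So, by Theorem~\ref{T1}, none of the chains $\G^0,\ldots,\G^l$ is qualified. Applying Lemma~\ref{reduce} to each of them gives
\begin{equation}\label{drop}
1\leq e_n(\T^l)\leq d_n-l\quad\text{for all large }n.
\end{equation}
This is impossible for $l=d$.

(b) Let $z\in D_0^{\omega2}$, and restrict $F_0$ to $\{z\}$. The new chain is polyhedral. By Proposition~\ref{basic}(d), its sets $S_n$ contain the nonempty sets $T_n^1$ from~\eqref{towers}. So it is qualified, and it has an orbit by Theorem~\ref{T1}.

(c) The set $\dom F_n^*$ is the convex cone generated by the rows of $(A\ B)$; see~\cite[Lemma~4.1]{nsty}. Thus all indices are regular by Lemma~\ref{count}. Let $z\in D_0^\omega$, and restrict $F_0$ to $\{z\}$. By Lemma~\ref{finite}, this only adds elements of $\A_0$ to those of $C_0$. Hence the cones $Q_{m,n}$ with $n\geq1$ do not change, and all indices remain regular. For the new chain, $z\in S_0$ by Proposition~\ref{basic}(d). Lemma~\ref{key} then shows by induction that every $S_n$ is nonempty. We conclude as in (b). $\h$

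\medskip
The example below shows that the bounds in Theorem~\ref{T2} and Theorem~\ref{T3}(a) are sharp.

\begin{example}\label{sharp}{\rm
Fix $d\geq1$. Let $X_{2k}=\R^d$ with coordinates $y_1,\ldots,y_d$, and let $X_{2k+1}=\R^{d+3}$ with coordinates $z_0,\ldots,z_{d+1},w$. Let $F_{2k}(y)$ consist of all $(z,w)\geq0$ such that
\[
z_i\geq y_i\quad(1\leq i\leq d),\qquad z_i\leq2^{-k}+\sqrt{wz_{i-1}}\quad(1\leq i\leq d+1).
\]
Put $F_{2k+1}(z,w)=\{(z_1,\ldots,z_d)\}$ if $z_0=0$, and $F_{2k+1}(z,w)=\emptyset$ otherwise. This is a chain of closed convex mappings of width $d$. Let $c\in Z^*$ be the coordinate $z_{d+1}$ at period $1$.

Along an orbit, $z_1$ is nonnegative, nondecreasing, and at most $2^{-k}$ at period $2k+1$. So it vanishes. The same argument then applies to $z_2,\ldots,z_d$ in turn. It follows that $F_\infty^*(c)=1$.

For $0\leq j<d$, say that a path of length $2k>0$ has {\em type} $j$ if $z_0=\cdots=z_j=0$ at all its odd periods. We claim that such a path lies in $S_{2k}^j$ and that its endpoint $y$ lies in $D_{2k}^{\omega j}$.

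Let $j=0$. Continue the path by taking, at all later odd periods,
\[
z_0=\epsilon>0,\qquad z_i=\max\{y_i,1\}\quad(1\leq i\leq d),\qquad z_{d+1}=0,
\]
with $w$ large, and by taking $(z_1,\ldots,z_d)$ at all later even periods. Each consecutive pair is within distance $\epsilon$ of the corresponding graph. Hence every $a\in R_{2k}$ is at least $-\kappa\epsilon$ on the path, where $\kappa$ does not depend on $\epsilon$. Letting $\epsilon\downarrow0$ proves the claim for $j=0$.

Let $j\geq1$. For any $K>k$, the path extends to a path of type $j-1$ and length $2K$. Indeed, take $z_j=2^{-K}$, $z_i=\max\{y_i,1\}$ for $j<i\leq d$, all other $z_i$ equal to zero, and $w$ large. The claim follows by induction and Proposition~\ref{basic}(d).

For every $K$, there are paths of type $d-1$ and length $2K$ that start at $0$, have $z_d=2^{-K}$, and give $c$ any prescribed nonnegative value. By Proposition~\ref{basic}(d),
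\[
\fcl^d\psi(c)=\infty,\quad\text{whereas}\quad F_\infty^*(c)=1.
\]
Now add the constraint $z_{d+1}=2$ to $F_0$. The new chain has no orbit, but $0\in D_0^{\omega d}$. Placing $k$ identity mappings in front of it gives $0\in D_0^{\omega d+k}$. Thus no smaller ordinal can replace $\omega(d+1)$ in Theorem~\ref{T3}(a).}
\end{example}

The bound in Theorem~\ref{T3}(b) is also sharp. On $\R$, take $F_0(x)=\R$ and $F_n(x)=\{x-1\}\cap[0,\infty)$ for $n\geq1$. There is no orbit, and placing $k$ identity mappings in front gives $D_0^{\omega+k}=\R$. Adding zero coordinates gives the same in every dimension $d\geq1$.

The last example of this section uses the standard coding of ordinals by trees to show that finite width cannot be dispensed with.

\begin{example}{\rm
Let $\alpha$ be a countable ordinal. Choose a tree $\tau$ of finite sequences of nonnegative integers that has no infinite branch and whose root $\emptyset$ has rank at least $\alpha$. Write $si$ for the sequence $s$ followed by $i$. Introduce variables $a_s,b_s$ for every finite sequence $s$, subject to
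\[
a_\emptyset=1,\qquad a_s\geq0,\qquad a_s=0\quad(s\notin\tau),\qquad k\Big(a_s-\sum_{i<k}a_{si}\Big)\leq b_s\quad(k\geq1).
\]
List all finite sequences as $s_0,s_1,\ldots$, each before its extensions. Let $X_n=\R^{2n}$ hold the variables of $s_0,\ldots,s_{n-1}$. Let $F_n$ keep them and append those of $s_n$, subject to the finitely many constraints that involve only the variables present. Each $F_n$ is polyhedral. It is proper, since we may take $a_\emptyset=1$, $b_\emptyset$ large, and all other variables zero. There is no orbit, because $a_s>0$ forces $a_{si}>0$ for some $i$.

For $s=s_n\in\tau$, define $x(s)\in X_n$ by $(a_t,b_t)=(1,i)$ if $ti$ is an initial segment of $s$, and by $(a_t,b_t)=(0,0)$ if there is no such $i$. For each $si\in\tau$, the state $x(si)$ can be reached from $x(s)$ in a positive number of steps. By induction, $x(s)\in D_n^\gamma$, where $\gamma$ is the rank of $s$. Hence $D_0^\alpha\neq\emptyset=\dom F_\infty$.

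By Proposition~\ref{basic}(d), every path ending in $D_n^{\omega(j+1)}$ lies in $S_n^j$. So if $\alpha\geq\omega^2$, then $\fcl^j\psi(0)=0$ for all $j$, although no orbit exists. By inserting identity steps and zero coordinates, we can realize this example for any prescribed dimensions $d_n\to\infty$.}
\end{example}

\section{Derivation of Coderivative and Optimal Value Formulas}

In this section, we apply the preceding results to generalized differentiation and to convex optimization over an infinite horizon.

Recall that $x^*\in D^*F(\ox,\bar y)(y^*)$ means that $(x^*,-y^*)$ is normal to $\gph F$ at $(\ox,\bar y)$. For convex $F$, this is equivalent to $F^*(x^*,-y^*)=\la x^*,\ox\ra-\la y^*,\bar y\ra$ by~\cite[Theorem~3.4]{nsty}. We obtain the following coderivative chain rule.

\begin{corollary}
Let $\F$ be a qualified convex chain of finite width, let $N$ be as in Theorem~\ref{T1}, and let $\ox$ be an orbit. Take $m\geq N$ and $(x^*,-y^*)\in Z_m$, where $x^*\in X_0$. Then $x^*\in D^*F_\infty(\ox)(y^*)$ if and only if, for every $\epsilon>0$, there are $c\in Z_m$ and $v\in Z^*$ with $v_0=0$ such that $\|c-(x^*,-y^*)\|<\epsilon$ and
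\[
\sum_{n\geq0}\big[F_n^*(c_n-v_n,v_{n+1})-\la c_n-v_n,\ox_n\ra-\la v_{n+1},\ox_{n+1}\ra\big]<\epsilon.
\]
\end{corollary}
\noindent{\bf Proof.} The infimum of the sum over $v$ is $\psi(c)-\la c,\ox\ra\geq0$. So the condition says that $\overline{\psi_m}(x^*,-y^*)=\la(x^*,-y^*),\ox\ra$. It remains to apply~\eqref{chain}. $\h$

\medskip
Each bracket above is nonnegative, and it vanishes exactly when $c_n-v_n\in D^*F_n(\ox_n,\ox_{n+1})(-v_{n+1})$.

Next, let $f_n\colon X_n\times X_{n+1}\to[0,\infty]$ be proper convex functions, not necessarily lower semicontinuous. Consider the optimal value function
\[
V(z)=\inf\Big\{\sum_{n\geq0}f_n(x_n,x_{n+1})\;\Big|\;x\in Z,\ x_0=z\Big\}.
\]
{\em Value iteration} is defined by
\[
J_n^0=0,\qquad J_n^{\alpha+1}(x)=\inf_y\big\{f_n(x,y)+J_{n+1}^\alpha(y)\big\},\qquad J_n^\lambda=\sup_{\alpha<\lambda}J_n^\alpha\quad\text{for limit }\lambda.
\]
Thus $J_0^\omega$ is the limit of the finite-horizon optimal values. The Bellman equation and induction give $J_0^\alpha\leq V$ for all $\alpha$.

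\begin{theorem}\label{T4}
Let the functions $f_n$ be proper, convex, and nonnegative, and let $d=\liminf d_n<\infty$.
\begin{enumerate}
\item We always have $V=J_0^{\omega(d+1)}$.
\item If all $f_n$ are polyhedral, then $V=J_0^{\omega2}$.
\end{enumerate}
Suppose in addition that $X_n=\R^d$ and $f_n=\beta^nf$ for all $n$, where $\beta>0$.
\begin{enumerate}[resume]
\item If $f$ is polyhedral, then $V=J_0^\omega$, and $V(z)$ is attained whenever it is finite.
\item If some sequence $\ox$ of finite total cost satisfies $(\ox_n,\ox_{n+1})\in\ri(\dom f)$ for all $n$, then $\overline V\leq J_0^\omega\leq V$. Hence $V=J_0^\omega$ except possibly on the relative boundary of $\dom V$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} Consider the convex chain of width $d+1$ given by
\[
F_n(x,t)=\big\{(y,s)\in X_{n+1}\times\R\;\big|\;s\geq0,\ f_n(x,y)+s\leq t\big\}.
\]
Any path or orbit starting at $(z,t)$ has cost at most $t$, provided that it makes at least one step. The sets $D_n^\alpha$ of this chain are stable under increasing the last coordinate. By transfinite induction,
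\begin{equation}\label{strict}
t>J_n^\alpha(x)\ \Longrightarrow\ (x,t)\in D_n^\alpha.
\end{equation}

(a) Suppose on the contrary that $J_0^{\omega(d+1)}(z)<t'<t<V(z)$. Then $(z,t)\in D_0^{\omega(d+1)}$, and no orbit starts at this point. Let $\T^d$ be its tower from~\eqref{towers}. By~\eqref{drop} with $l=d$ and with $d_n+1$ in place of $d_n$, there are periods $0<n_1<n_2<\cdots$ such that $e_{n_i}(\T^d)=1$.

For every $M$, some path from $(z,t')$ ends in $D_M^{\omega d}$. Replace its initial point by $(z,t)$, and add the same number $\delta\in[0,t-t']$ to the last coordinate of each later point. This gives a path in $T_M^d$. Thus $\rho_n(T_M^d)$ contains a vertical segment for $1\leq n\leq M$. Consequently, there are points $z^i\in X_{n_i}$ with $\rho_{n_i}(T_M^d)\subset\{z^i\}\times\R$ for all large $M$.

Put $n_0=0$ and $z^0=z$. Let $\gamma_i$ be the infimum of the costs of moving from $z^i$ at period $n_i$ to $z^{i+1}$ at period $n_{i+1}$. Given $k$, a path in $T_M^d$ with $M$ large passes through $z^0,\ldots,z^k$, so $\sum_{i<k}\gamma_i\leq t$. Concatenating pieces of cost at most $\gamma_i+\epsilon2^{-i}$ and letting $\epsilon\downarrow0$ gives $V(z)\leq t$, a contradiction.

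(b) This follows from~\eqref{strict} and Theorem~\ref{T3}(b).

(c) After we multiply the last coordinate at period $n$ by $\beta^{-n}$, the mappings $F_n$ no longer depend on $n$. By Theorem~\ref{T3}(c), $\dom F_\infty=D_0^\omega$. This set is an intersection of polyhedra, so it is closed. By~\eqref{strict}, it contains $(z,J_0^\omega(z))$ whenever $J_0^\omega(z)$ is finite. An orbit from this point has cost at most $J_0^\omega(z)$.

(d) Put $t_n=2^{-n}+\sum_{k\geq n}f_k(\ox_k,\ox_{k+1})$. By~\cite[Lemma~7.3]{r}, the orbit $(\ox_n,t_n)$ meets the relative interior of every graph. After the rescaling in (c), Theorem~\ref{T1} applies with $N=0$. Therefore,
\[
D_0^\omega\subset S_0=\overline{\dom F_\infty}\subset\overline{\epi V}.
\]
Together with~\eqref{strict}, this gives $\overline V\leq J_0^\omega$. The last assertion follows from~\cite[Theorem~7.4]{r}. $\h$

\medskip
Taking for $f_n$ the indicator functions of the graphs at the end of Example~\ref{sharp} shows that the ordinal in Theorem~\ref{T4}(a) is optimal for every $d\geq1$.

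\section{Concluding Remarks}

For convex chains of finite width $d$, we have determined how far the finite chain rules can be from the conjugate of the infinite composition. One finite-horizon closure closes the gap under the relative interior and polyhedral qualification conditions. For closed mappings with an orbit, $d+1$ closures always suffice and, for $d\geq1$, may all be needed.

Theorem~\ref{T3}(a) also applies to differential inclusions in $\R^d$ with convex graphs. Their reachability relations over the intervals $[n,n+1]$ are convex, and the theorem does not require them to be closed. We have not treated stochastic problems, in which the future branches. It would be interesting to know whether a bound in terms of the state dimension holds for time-invariant convex problems of that kind.

\begin{thebibliography}{99}
\small
\bibitem{survey} A.~M.~Ben-Amram, S.~Genaim, J.~Ouaknine, J.~Worrell, Termination analysis of linear-constraint programs, arXiv:2509.06752 (2025).

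\bibitem{bertsekas} D.~P.~Bertsekas, Infinite-time reachability of state-space regions by using feedback control, IEEE Trans. Automat. Control 17 (1972), 604--613.

\bibitem{bw} J.~M.~Borwein, H.~Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981), 495--530.

\bibitem{grinold} R.~C.~Grinold, Finite horizon approximations of infinite horizon linear programs, Math. Program. 12 (1977), 1--17.

\bibitem{glow} Q.~Guilmant, E.~Lefaucheux, J.~Ouaknine, J.~Worrell, The 2-dimensional constraint loop problem is decidable, arXiv:2405.12992 (2024).

\bibitem{hoffman} A.~J.~Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{klee} V.~Klee, Iteration of the ``lin'' operation for convex sets, Math. Scand. 4 (1956), 231--238.

\bibitem{ms} A.~Maitra, W.~Sudderth, The optimal reward operator in negative dynamic programming, Math. Oper. Res. 17 (1992), 921--931.

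\bibitem{nsty} N.~M.~Nam, G.~Sandine, N.~N.~Thieu, N.~D.~Yen, Fenchel conjugate of set-valued mappings, arXiv preprint (May 2023).

\bibitem{nikodym} O.~M.~Nikod\'ym, On transfinite iterations of the weak linear closure of convex sets in linear spaces, Parts A and B, Rend. Circ. Mat. Palermo (2) 2 (1953) and 3 (1954).

\bibitem{r} R.~T.~Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

\bibitem{rsb} H.~E.~Romeijn, R.~L.~Smith, J.~C.~Bean, Duality in infinite dimensional linear programming, Math. Program. 53 (1992), 79--97.

\bibitem{strauch} R.~E.~Strauch, Negative dynamic programming, Ann. Math. Statist. 37 (1966), 871--890.

\bibitem{ww} D.~W.~Walkup, R.~J.-B.~Wets, A Lipschitzian characterization of convex polyhedra, Proc. Amer. Math. Soc. 23 (1969), 167--173.

\bibitem{dec1} Termination is decidable for linear constraint loops over the reals, arXiv:2612.11770 (2026).

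\bibitem{dec2} On the termination of linear constraint loops, arXiv:2612.20477 (2026).
\end{thebibliography}
\end{document}
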